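\documentclass[10pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ex}{Example}

\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\real}{{\mathbb R}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\bo}{{\boldsymbol 0}}

\begin{document}

\title[Covering a grid with parallel lines]{Covering a grid with parallel lines and integer sensing matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Fukshansky and Hsu on $n \times d$ integer matrices of sup-norm $2$ in which every $\ell$ columns are linearly independent. The original argument depends on dense graphs of large girth. Ours depends on the fact that two lines in the plane have at most one common point. The matrices are explicit, and they satisfy $d/n \to \infty$ for $\ell = o(n^{1/4})$, where the original bound requires $\ell = o(\log n)$.
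\end{abstract}

\maketitle

\section{Introduction and main results}
\label{intro}

Call a vector $\bx \in \real^d$ \emph{$\ell$-sparse} if at most $\ell$ of its coordinates are nonzero. An $n \times d$ matrix $A = (a_{ij})$ is a \emph{sensing matrix for $\ell$-sparse vectors} if the only $\ell$-sparse vector in its kernel is $\bo$. A signal with at most $\ell/2$ nonzero coordinates is then determined by its image under $A$. In integer sparse recovery~\cite{FNS}, \cite{KoSu} one looks for such matrices with integer entries, many columns, and small sup-norm $|A| := \max |a_{ij}|$. The purpose of this note is to give a simple proof of the following result.

\begin{thm}[Fukshansky and Hsu~\cite{FH}] \label{main}
There is an absolute constant $n_0$ such that for all $n \geq n_0$ and $1 \leq \ell \leq n-1$ one can construct an $n \times d$ integer sensing matrix $A$ for $\ell$-sparse vectors with $|A| = 2$ and
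$$d \geq N := \left( \frac{n+2}{2} \right)^{1 + \frac{2}{3\ell-2}}.$$
\end{thm}

\noindent
The proof in~\cite{FH} has three ingredients. The first is a set of $n+2$ points in $\{0,\pm 1\}^n$ that no two parallel hyperplanes cover. The second is a theorem on the linear independence of differences of these points, taken along the edges of a bipartite graph with no short cycles. The third, which supplies the exponent, is the algebraic construction of dense graphs of large girth by Lazebnik, Ustimenko and Woldar~\cite{LU}, \cite{LUW}. Our proof needs none of the three, and quotes no other result in their place.

The starting point is that $N$ exceeds $n$ only when $\ell = O(\log n)$, and that $N \leq n^{3/2}$ apart from the trivial case $\ell = 1$. Thus a construction with about $n^2$ columns can afford to lose any fixed power of $\ell$. Such a construction comes from covering a square grid with parallel lines in $\ell$ different directions. For positive integers $\ell$ and $q$, consider the grid $G = \{0,1,\dots,q-1\}^2$ and the $\ell^2 q$ lines
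\begin{equation}
\label{lines}
L_{t,c} = \left\{ (a,b) \in \real^2 : a + tb = c \right\}, \qquad 0 \leq t < \ell, \quad 0 \leq c < \ell q,
\end{equation}
where $t$ and $c$ are integers.

\begin{lem} \label{isolate}
Let $S \subseteq G$ have at most $\ell$ points, and let $p \in S$. Then one of the lines~\eqref{lines} meets $S$ in the point $p$ alone.
\end{lem}

\noindent
The incidence matrix of these lines and the points of $G$ is our sensing matrix.

\begin{prop} \label{incidence}
If $\ell, q, n$ are positive integers with $\ell^2 q \leq n$, then there is an explicit $n \times q^2$ sensing matrix $B$ for $\ell$-sparse vectors with entries in $\{0,1\}$.
\end{prop}

\noindent
Taking $q = \lfloor n/\ell^2 \rfloor$, we see that the number of columns is superlinear in $n$ whenever $\ell = o(n^{1/4})$. The bound of Theorem~\ref{main} gives this only for $\ell = o(\log n)$.

The idea of Lemma~\ref{isolate} is old, and we claim no credit for it. It underlies the theorem of R\'enyi~\cite{Renyi} and Heppes~\cite{Heppes} that $k$ point masses in the plane are determined by their projections in $k+1$ directions. It is also the argument by which Kautz and Singleton~\cite{KaSi} obtain superimposed codes from sets with small pairwise intersections. In compressed sensing, incidence matrices over finite fields were used by DeVore~\cite{DeVore}. The construction closest to ours is that of Xia, Liu, Jiang and Zheng~\cite[Section~II-B]{XLJZ}, who take several parallel classes of lines in the affine plane over $\mathbb F_q$; see also~\cite{LV}. Using the ordinary plane multiplies the number of rows by $\ell$, which is harmless here, and dispenses with both the finite field and the choice of a prime power of the right size. Our contribution is the observation that this bare form of the idea already proves all of Theorem~\ref{main}.

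We aim at a simple proof and not at a record value of $d$. More columns can be obtained from parity-check matrices of binary BCH or Gilbert--Varshamov codes~\cite{MS}, read as integer matrices, or from random matrices, as in the work of Bshouty and Mazzawi~\cite{BM} and of Ferber, Sah, Sawhney and Zhu~\cite{FSSZ}. These approaches rely either on the algebra of finite fields or on counting arguments that give no formula for the matrix. The argument below needs neither.

We prove Lemma~\ref{isolate} in Section~\ref{cover}, and deduce Proposition~\ref{incidence} and Theorem~\ref{main} in Section~\ref{matrices}.
\bigskip

\section{Parallel line coverings}
\label{cover}

\begin{proof}[Proof of Lemma~\ref{isolate}]
Write $p = (a,b)$. For each $0 \leq t < \ell$ we have $0 \leq a + tb < \ell q$, so the $\ell$ lines $L_{t,\,a+tb}$ through $p$ all occur in~\eqref{lines}. They have different directions, so any point other than $p$ lies on at most one of them. Since $S \setminus \{p\}$ has at most $\ell-1$ points, one of these lines misses it.
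\end{proof}
\bigskip

\section{Sensing matrices}
\label{matrices}

We regard a signal as a function on the grid, and measure its sum along each line.

\begin{proof}[Proof of Proposition~\ref{incidence}]
Let $B$ have a column for each point of $G$ and a row for each line in~\eqref{lines}, with entry $1$ if the point lies on the line and $0$ otherwise. Append $n - \ell^2 q$ rows of zeros. Let $\bx = (x_p)_{p \in G}$ be a nonzero $\ell$-sparse vector, and choose a point $p$ in its support $S$. By Lemma~\ref{isolate}, some line meets $S$ in $p$ alone. The corresponding coordinate of $B\bx$ is $x_p \neq 0$.
\end{proof}

It remains to compare the number of columns with $N$.

\begin{proof}[Proof of Theorem~\ref{main}]
If $\ell = 1$, take the $n \times \lceil N \rceil$ matrix with all entries equal to $2$. If $N \leq n$, take twice the $n \times n$ identity matrix. So suppose that $\ell \geq 2$ and $N > n$, and let $n \geq 6$. Then $\frac{2}{3\ell-2} \leq \frac{1}{\ell}$ and $\frac{n+2}{2} \leq \frac{2n}{3}$, hence
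$$n < N \leq \tfrac{2}{3}\, n^{1 + 1/\ell} \leq n^{3/2}.$$
In particular $n^{1/\ell} > 3/2$, that is, $\ell < \log_{3/2} n$. Therefore
$$q := \left\lfloor \frac{n}{\ell^2} \right\rfloor \geq \left\lfloor \frac{n}{(\log_{3/2} n)^2} \right\rfloor \geq n^{3/4}$$
once $n$ exceeds an absolute constant. Let $B$ be the matrix of Proposition~\ref{incidence} for this $q$. Then $A = 2B$ is a sensing matrix for $\ell$-sparse vectors with $|A| = 2$ and $d = q^2 \geq n^{3/2} \geq N$.
\end{proof}

\begin{rem}
In each case the factor $2$ serves only to match the statement in~\cite{FH}, so the theorem also holds for matrices with entries in $\{0,1\}$. One may also insist on $d > n$. To do so, append a column of ones to the identity matrix; the kernel is then spanned by $(1,\dots,1,-1)^{\top}$, which has $n+1$ nonzero coordinates.
\end{rem}

\begin{rem}
For an integer sensing matrix $A$ and a nonzero $\ell$-sparse integer vector $\bx$ one has $\|A\bx\| \geq 1$, which is the form of robustness noted in~\cite{FH}. The matrix $B$ satisfies the stronger inequality $\|B\bx\| \geq \|\bx\|$ for all real $\ell$-sparse $\bx$, where $\|\cdot\|$ is the Euclidean norm. Indeed, Lemma~\ref{isolate} applies to every point of the support, so the nonzero coordinates of $\bx$ all appear in $B\bx$, in distinct positions.
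\end{rem}

\begin{ex}
Let $\ell = 2$ and $q = 3$, and list the points $(a,b)$ of $G$ in lexicographic order. The lines~\eqref{lines} that meet $G$ are $a = 0,1,2$ and $a+b = 0,1,2,3,4$. They give the following $8 \times 9$ sensing matrix for $2$-sparse vectors:
$$\begin{pmatrix}
1&1&1&0&0&0&0&0&0\\
0&0&0&1&1&1&0&0&0\\
0&0&0&0&0&0&1&1&1\\
1&0&0&0&0&0&0&0&0\\
0&1&0&1&0&0&0&0&0\\
0&0&1&0&1&0&1&0&0\\
0&0&0&0&0&1&0&1&0\\
0&0&0&0&0&0&0&0&1
\end{pmatrix}.$$
\end{ex}
\bigskip

\end{document}
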